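\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Power-LoRA: Dimension-Free Rates and Optimal Chain Length\\ for Randomized Low-Rank Adaptation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain of low-rank adapters fine-tunes an $m\times n$ weight matrix, $m\le n$, by a sequence of rank-$r$ updates. On an $L$-smooth non-convex loss with initial gap $\Delta$, Bernoulli-LoRA reaches an $\eps$-stationary point after $O(\frac mr L\Delta/\eps^2)$ updates. The ratio $m/r$, or its square root, also multiplies the sampling and communication costs of its variants. We strengthen these guarantees under the same assumptions. Our method, Power-LoRA, uses only factor gradients and $O(r(m+n))$ working memory. It keeps the Bernoulli-LoRA bound with the same constant. For every $k\ge r$, it also makes the $k$ leading singular values of the gradient small within $O(\frac kr L\Delta/\eps^2)$ updates, regardless of the dimension. For stochastic, variance-reduced and federated estimators, we make the price of low rank additive. Finally, we prove that in high dimension $\Omega(\frac kr L\Delta/\eps^2)$ updates are necessary, even for randomized methods that see all derivatives and choose both factors adaptively. The same construction gives a tight randomized lower bound for projected-gradient oracles, a case left open by Peng, Tang and Jia.
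\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) \cite{lora} adapts a pre-trained matrix $W^0\in\R^{m\times n}$ by training a correction $BA$ with $B\in\R^{m\times r}$ and $A\in\R^{r\times n}$. One such correction cannot reach a solution whose difference from $W^0$ has high rank. Chain of LoRA \cite{cola} therefore merges each trained adapter into the weights and starts a new one:
\[
W^T=W^0+\sum_{t=0}^{T-1}B^tA^t .
\]
We call each merged adapter a \emph{link}, and $T$ the \emph{chain length}.

RAC-LoRA \cite{rac} made such chains amenable to analysis by drawing one factor at random and training the other. Sokolov, Sadiev, Demidovich, Al-Qahtani and Richt\'arik \cite{bern} let a coin of bias $p$ decide which factor is drawn. Their method is Bernoulli-LoRA, and their basic result \cite[Theorem~1]{bern} is
\begin{equation}\label{eq:old}
\E\big[\lambda^p_{\min}\nm{\nabla f(\widetilde W^T)}_F^2\big]\le\frac{2(f(W^0)-f^*)}{\gamma T},\qquad 0<\gamma\le \frac1L .
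\end{equation}
Here $\widetilde W^T$ is a uniformly chosen iterate, and $\lambda^p_{\min}=p\lambda_{\min}(\E H_B)+(1-p)\lambda_{\min}(\E H_A)$, where $H_B$ and $H_A$ are the projectors defined by the random factors. These projectors have trace at most $r$. For $m\le n$ and any sketch distribution, it follows that
\begin{equation}\label{eq:lambda}
\lambda^p_{\min}\le\lambda^p:=p\,\frac rm+(1-p)\,\frac rn\le\frac rm .
\end{equation}
Thus \eqref{eq:old} is slower than full fine-tuning by a factor of at least $m/r$. This paper determines when that factor can be removed and when it cannot.

\section{Problem Statement}

We minimize $f:\R^{m\times n}\to\R$ starting from $W^0$. Transposing if necessary, we take $r\le m\le n$. As in \cite{bern}, we also consider finite sums, expectations, and averages over $M$ clients:
\begin{equation}\label{eq:settings}
f=\frac1N\sum_{i=1}^Nf_i,\qquad f=\E_\xi f_\xi,\qquad f=\frac1M\sum_{l=1}^Mf_l .
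\end{equation}
Differentiating $f(W+BA)$ in one factor, at the point where that factor is zero, gives $B^\top\nabla f(W)$ or $\nabla f(W)A^\top$. We call either product a \emph{factor gradient}.

Let $\nu_1(G)\ge\dots\ge\nu_m(G)$ be the squared singular values of $G$, and define the norms
\[
\nm G_{(k)}^2:=\nu_1(G)+\dots+\nu_k(G).
\]
For $r\le k\le m$, the goal is a point $\hat W$ with
\begin{equation}\label{eq:goal}
\E\nm{\nabla f(\hat W)}_{(k)}^2\le\eps^2 .
\end{equation}
The case $k=m$ is the Frobenius criterion of \cite{bern}. The quantity $\frac rk\nm G_{(k)}^2$ is non-increasing in $k$. It equals $\frac rm\nm G_F^2$ at $k=m$, and can be $m/r$ times larger at $k=r$. An $O(L\Delta/T)$ bound on it is therefore stronger when $k$ is smaller.

\section{Motivation}

The ratio $m/r$ appears throughout the theory of random low-rank projections \cite{rac,golore,bern,fedslop}; see \cite{primer} for an overview of matrix subspace methods. It arises because the sketch ignores the gradient. Several methods do adapt the subspace. GaLore \cite{galore} decomposes the dense gradient, PowerSGD \cite{powersgd} and the LoRA optimizers of \cite{psi} use subspace iteration, and \cite{ghosh} steers random subspaces with a guidance vector. An exact truncated SVD gives \eqref{eq:goal} for $k=r$ directly, but it needs the dense gradient. Standard gap-free guarantees for subspace iteration \cite{hmt,musco} use a number of passes that grows logarithmically with the dimension. We want a guarantee that is already free of the dimension after one extra factor gradient. Rates for a single unmerged adapter, such as \cite{wang}, concern stationarity in the factors and do not imply \eqref{eq:goal}.

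It is also natural to ask whether the ratio is a weakness of the methods or a property of rank-$r$ updates. The lower bounds of \cite{carmon,arjevani} allow arbitrary steps and contain no rank factor. In dimension $D$, Xia and Yuan \cite{xia} recently proved that randomized methods need $\Omega(DL\Delta/\eps^2)$ exact function values, together with a stochastic analogue. Peng, Tang and Jia \cite{peng} proved the same order for deterministic methods that also observe projections of the gradient, and left the randomized case of that oracle open. These results count scalar observations. They do not constrain a chain that sees whole gradients, as the variance-reduced methods of \cite{bern} do. We know of no earlier lower bound that multiplies the rank and accuracy factors for such chains.

\section{Contributions}

Throughout, $\Lambda:=L\Delta/\eps^2\ge1$, where $\Delta\ge f(W^0)-f^*$. Table~\ref{tab} compares the bounds.

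\begin{itemize}
\item \textbf{A stronger form of \eqref{eq:old}.} Theorem~\ref{thm:gd} keeps the assumptions on $f$, the stepsize and the right-hand side of \eqref{eq:old}, and enlarges the left-hand side. It yields \eqref{eq:goal} in $O(\frac kr\Lambda)$ links. If $k$ singular values carry a constant share of the squared gradient norm, the same count holds in the Frobenius norm with two factor gradients per link. Subspace iteration is classical. Our addition is the estimate in Lemma~\ref{lem:capture}, which needs no spectral gap or oversampling and holds at every depth.

\item \textbf{An additive price for low rank.} Theorem~\ref{thm:est} removes the factors $m/r$ and $\sqrt{m/r}$ from the sampling and communication terms, including in the case $k=m$. This part is a reduction to known estimators. It follows the idea of repeated compression in \cite{neolithic}, and an additive bound for SGD with compressed model updates appears in \cite{ef21p}.

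\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lb} shows that the chain length $\frac kr\Lambda$ is optimal over all randomized chains. It also determines the number of factor gradients needed when gradients have rank $k$, and it answers the question of \cite{peng} for large $\Lambda$ and $D\gtrsim\Lambda\log\Lambda$. We borrow hidden orthonormal directions from \cite{carmon} and the masking of the newest direction by noise from \cite{arjevani}. Our hard function reveals each direction only inside a ball of constant radius, and a low-rank step cannot join two consecutive balls.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llll}
\toprule
Estimator & Bernoulli-LoRA \cite{bern} & This paper & Matching lower bound\\
\midrule
GD & $\frac mr$ & $\frac kr$ & Theorem~\ref{thm:lb}\\
SGD & $\frac mr+\frac mr\frac{\sigma^2}{\eps^2}$ & $\frac kr+\frac{\sigma^2}{\eps^2}$ & Theorem~\ref{thm:lb} and \cite{arjevani}\\
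MVR & $\frac mr+\sqrt{\frac mr}\,\frac\sigma\eps$ & $\frac kr+\frac\sigma\eps$ & Theorem~\ref{thm:lb} and \cite{arjevani}\\
PAGE & $\frac mr+\sqrt{\frac mr}\sqrt N$ & $\frac kr+\sqrt N$ & first term\\
MARINA & $\frac mr+\sqrt{\frac mr}\frac{\omega}{\sqrt M}$ & $\frac kr+\frac\omega{\sqrt M}$ & first term\\
EF21 & $\frac mr+\sqrt{\frac mr}\,\frac1\beta$ & $\frac kr+\frac1\beta$ & first term\\
\bottomrule
\end{tabular}
\caption{Cost of \eqref{eq:goal} in units of $\Lambda$, omitting absolute constants and the initialization of the estimator. The first row counts links. The other rows count links plus sample gradients, or links plus messages per client. The bounds of \cite{bern} are evaluated at the best sketch, for which $\lambda^p_{\min}=\lambda^p_{\max}=r/m$.}
\label{tab}
\end{table}

\section{Notation}

From now on $\nm\cdot$ is the Frobenius norm, $\ip\cdot\cdot$ is the trace inner product, and $\nm\cdot_{\rm op}$ is the operator norm. The share of $G$ carried by its $k$ leading singular values is
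\[
\theta_k(G):=\nm G_{(k)}^2/\nm G^2\in[k/m,1],\qquad\theta_k(0):=1 .
\]
A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The LoRA scaling factor is absorbed into the stepsize.

An unbiased compressor satisfies $\E\mathcal Q(X)=X$ and $\E\nm{\mathcal Q(X)-X}^2\le\omega\nm X^2$. As for random sparsification, an uncompressed matrix counts as $1+\omega$ messages. A contractive compressor satisfies $\E\nm{\mathcal C(X)-X}^2\le(1-\beta)\nm X^2$. Different calls to a compressor use independent randomness.

\section{Power-LoRA Framework}

\subsection{The Power Sketch as a Projection}

A link starts as in Bernoulli-LoRA, with a coin and a random frozen factor. We then freeze the resulting factor gradient and differentiate in the opposite factor. This exchange is made $q$ times before anything is merged.

\begin{definition}[Power sketch of width $r$ and depth $q$]
Let $G\in\R^{m\times n}$. With probability $p$, start on the left with a Gaussian $Y_0\in\R^{m\times r}$. Otherwise start on the right with a Gaussian $Y_0\in\R^{n\times r}$. For $j=0,\dots,q$, alternating sides, let $Q_j$ be an orthonormal basis of the range of $Y_j$, and set
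\[
Y_{j+1}=G^\top Q_j\quad\text{(left step)},\qquad Y_{j+1}=GQ_j\quad\text{(right step)}.
\]
The output is $\Pi G=Q_qY_{q+1}^\top$ if the last step is a left step, and $\Pi G=Y_{q+1}Q_q^\top$ otherwise.
\end{definition}

The output is factored and has rank at most $r$. It equals $Q_qQ_q^\top G$ or $GQ_qQ_q^\top$, so
\begin{equation}\label{eq:proj}
\ip G{\Pi G}=\nm{\Pi G}^2 .
\end{equation}

\subsection{Core Algorithm}

\paragraph{Power-LoRA-GD.} For $t=0,\dots,T-1$, draw a fresh power sketch of width $r$ and depth $q$, and merge
\[
W^{t+1}=W^t-\gamma\,\Pi^t\nabla f(W^t).
\]
A link takes $q+1$ factor gradients and $O(r(m+n))$ memory besides the weights. Depth $q=0$ is Bernoulli-LoRA-GD with Gaussian sketches.

\subsection{Stochastic and Federated Extensions}

\paragraph{Split-Power-LoRA.} Set $X^0=W^0$. Round $s=0,\dots,S-1$ has three steps.
\begin{enumerate}
\item Form an estimator $G^s$ of $\nabla f(X^s)$.
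\item Apply to $G^s$ a fresh power sketch of width $k$ and depth $\max\{1,\lceil\log_2(m/k)\rceil\}$.
\item Move to $X^{s+1}=X^s-\frac1{2L}\Pi^sG^s$ in $\lceil k/r\rceil$ links, merging $r$ columns of the factorization at a time.
\end{enumerate}
The estimator is minibatch SGD, MVR \cite{storm}, PAGE \cite{page}, MARINA \cite{marina} or EF21 \cite{ef21}, with the parameters given in Appendix~\ref{app:est}. It is stored as a dense matrix, as in the variance-reduced and federated methods of \cite{bern}.

\section{Convergence Results}

\begin{assumption}[Smoothness and finite gap]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, $f^*:=\inf f$ is finite, and $f(W^0)-f^*\le\Delta$.
\end{assumption}

The first theorem and its corollary are proved in Appendix~\ref{app:gd}.

\begin{theorem}[Smooth non-convex setting]\label{thm:gd}
Let Assumption~\ref{as:smooth} hold, and let $q\ge1$, $p\in[0,1]$ and $0<\gamma\le1/L$. Define
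\[
\Psi_q(G):=\max\Big\{\lambda^p\nm G^2,\ \max_{r\le k\le m}\frac r{32k}\,\theta_k(G)^{1/q}\,\nm G_{(k)}^2\Big\}.
\]
If $\widetilde W^T$ is drawn uniformly from the iterates $W^0,\dots,W^{T-1}$ of Power-LoRA-GD, then
\[
\E\,\Psi_q\big(\nabla f(\widetilde W^T)\big)\le\frac{2\Delta}{\gamma T}.
\]
\end{theorem}

By \eqref{eq:lambda}, the first entry of the maximum already gives \eqref{eq:old}. The second entry gives the following rates.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:gd}, let $\gamma=1/L$ and $r\le k\le m$.
\begin{enumerate}
\item[(a)] For every depth $q\ge1$,
\[
\E\nm{\nabla f(\widetilde W^T)}_{(k)}^2\le2L\Delta\Big(\frac{32k}{rT}\Big)^{q/(q+1)}.
\]
\item[(b)] If also $q\ge\log_2\min\{m/k,\,T\}$, then
\[
\E\nm{\nabla f(\widetilde W^T)}_{(k)}^2\le128\,\frac kr\cdot\frac{L\Delta}T .
\]
\item[(c)] Suppose $\theta_k(\nabla f(W))\ge\theta$ whenever $f(W)\le f(W^0)$, and put $\rho:=\max\{\lambda^p,\frac r{32k}\theta^{1+1/q}\}$. Then
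\[
\E\nm{\nabla f(\widetilde W^T)}^2\le\frac{2L\Delta}{\rho T}.
\]
If in addition the Polyak--\L ojasiewicz condition $\frac12\nm{\nabla f}^2\ge\mu(f-f^*)$ holds, then $\E f(W^T)-f^*\le(1-\rho\mu/L)^T\Delta$.
\end{enumerate}
\end{corollary}

Parts (a) and (b) assume nothing about the spectrum of the gradient. In part (c), the method needs neither $k$ nor $\theta$, and the leading subspace may change from point to point. The analysis of Bernoulli-LoRA-GD cannot be sharpened to give these rates, as the next statement shows.

\begin{proposition}[Oblivious sketches]\label{prop}
Let $\Lambda\ge4$. Fix any sketch distributions, any $p$ and any $\gamma\le1/L$. There is an $f$ satisfying Assumption~\ref{as:smooth}, with gradients of rank at most one, on which Bernoulli-LoRA-GD has $\E\nm{\nabla f(W^t)}_{\rm op}^2\ge2\eps^2$ for all $t\le\frac m{16r}\Lambda$.
\end{proposition}

For the settings in \eqref{eq:settings} we need two more conditions. The second follows from the smoothness of the individual functions, which the proofs in \cite{bern} use.

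\begin{assumption}[Bounded variance]\label{as:var}
For all $W$, $\E\nabla f_\xi(W)=\nabla f(W)$ and $\E\nm{\nabla f_\xi(W)-\nabla f(W)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Mean-square smoothness]\label{as:ms}
For all $W,V$, $\E\nm{\nabla f_\xi(W)-\nabla f_\xi(V)}^2\le L^2\nm{W-V}^2$, where $\xi$ is a sample, a uniform component or a uniform client.
\end{assumption}

\begin{theorem}[Stochastic and federated settings]\label{thm:est}
Let Assumption~\ref{as:smooth} hold. Add Assumption~\ref{as:var} for SGD and MVR, and Assumption~\ref{as:ms} for every estimator except SGD. After $S=\lceil4200\Lambda\rceil$ rounds of Split-Power-LoRA, a point drawn uniformly from $X^0,\dots,X^{S-1}$ satisfies \eqref{eq:goal}. The chain has $O(\frac kr\Lambda)$ links, and the expected cost after initialization is as in Table~\ref{tab}. Initialization takes $O(1+\sigma^2/\eps^2)$ samples for SGD and MVR, and one exact gradient otherwise.
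\end{theorem}

The proof is in Appendix~\ref{app:est}. We turn to lower bounds, which are proved in Appendix~\ref{app:lb}.

\begin{theorem}[Lower bounds]\label{thm:lb}
There are absolute constants $c,C>0$ with the following property. Let $r\le k\le m\le n$ and $\Lambda\ge C$. Consider a randomized method that makes at most $J\ge1$ queries and returns an arbitrary matrix $\hat W$, and suppose $kn\ge C\Lambda\log(\Lambda J)$. Assume that the method is of one of the following two types.
\begin{enumerate}
\item[(i)] \textbf{Short chain.} Here $k\ge320r$. The method builds $W^0,\dots,W^T$ with $\rank(W^{t+1}-W^t)\le r$ and $T\le c\frac kr\Lambda$. While at $W^t$, it may query any points $X$ with $\rank(X-W^t)\le r$. It receives the value and all derivatives of $f$ at $X$.
\item[(ii)] \textbf{Few measurements.} A query consists of any point $X$ and any number $s\ge0$ of linear functionals. The reply is $f(X)$ together with the values of those functionals on a freshly sampled stochastic gradient at $X$, which is unbiased with variance at most $\sigma^2$, where $\sigma\ge0$. On every run,
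\[
\sum_{\rm queries}\Big(1+\frac s{1+\sigma^2/\eps^2}\Big)\le c\,kn\,\Lambda .
\]
\end{enumerate}
Then there is a $C^\infty$ function $f$ satisfying Assumption~\ref{as:smooth}, with $\rank\nabla f\le k$ everywhere, and in case (ii) an admissible stochastic gradient, such that
\[
\Pr\big(\nm{\nabla f(\hat W)}_{(k)}\ge2\eps\big)\ge\tfrac23 .
\]
\end{theorem}

We record the consequences, each in the range of parameters covered by the theorem.

\paragraph{Chain length.} Type (i) covers Chain of LoRA, RAC-LoRA and Bernoulli-LoRA with any derivative-based inner solver. It also covers our methods, since a minibatch used at two consecutive points can be drawn in advance. Corollary~\ref{cor}(b) is therefore optimal up to a constant. At $k=m$, the theorem shows that no chain improves the order of \eqref{eq:old} in the Frobenius norm on all smooth functions.

\paragraph{Factor gradients.} A factor gradient consists of at most $rn$ functionals. If $1+\sigma^2/\eps^2\le rn$, part (ii) forces $\Omega(\frac kr\Lambda(1+\sigma^2/\eps^2))$ of them. For $\sigma=0$, this matches Corollary~\ref{cor}(c) with $q=1$ and $\theta=1$. For $k=m$, it shows that Bernoulli-LoRA-SGD is optimal among methods that take one factor gradient per sample. The additive SGD bound in Table~\ref{tab} thus requires reading more from each sample.

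\paragraph{Samples.} Arjevani et al.\ \cite{arjevani} show that, for $\Lambda$ above an absolute constant and in sufficiently high dimension, randomized methods need $\Omega(\Lambda\sigma^2/\eps^2)$ samples under Assumptions~\ref{as:smooth} and~\ref{as:var}. They need $\Omega(\Lambda\sigma/\eps)$ samples if Assumption~\ref{as:ms} also holds. Place their instances in one row of $W$ and combine them with part (i). For large $n$, the SGD and MVR rows of Table~\ref{tab} are then optimal.

\paragraph{Projected-gradient oracles.} Take $r=k=m=1$, $n=D$ and $\sigma=0$. Type (ii) becomes the oracle of \cite{peng}, and $J=O(D\Lambda)$ holds automatically. Randomized methods therefore pay $\Omega(D\Lambda)$ once $D\gtrsim\Lambda\log\Lambda$. Gradient descent attains this order.

\paragraph{What remains open.} When gradients have a heavy spectral tail, Corollary~\ref{cor}(b) spends a logarithmic number of factor gradients per link. We do not know whether this is necessary. We do not treat the non-smooth convex setting of \cite{bern}, and we report no experiments.

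\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{psi} A.~J. Almansoori, M.~Ivanova, A.~Veprikov, A.~Beznosikov, S.~Horv\'ath, M.~Tak\'a\v c. Beyond SGD, without SVD: Proximal subspace iteration LoRA with Kronecker-structured preconditioning. arXiv:2602.16456, 2026.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{storm} A.~Cutkosky, F.~Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
\bibitem{ds} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
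\bibitem{dr} M.~Derezi\'nski, E.~Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. \emph{SIAM J. Math. Data Sci.}, 2024.
\bibitem{ghosh} S.~Ghosh, C.~Ng, P.-L. Poirion, A.~Takeda. Gradient descent with stochastic subspaces via persistence of memory. arXiv:2609.18416, 2026.
\bibitem{marina} E.~Gorbunov, K.~Burlachenko, Z.~Li, P.~Richt\'arik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.
\bibitem{ef21p} K.~Gruntkowska, A.~Tyurin, P.~Richt\'arik. EF21-P and friends. ICML, 2023.
\bibitem{hmt} N.~Halko, P.-G. Martinsson, J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{fedslop} Y.~He, Z.~Huang, J.~Geng, K.~Yuan. FedSLoP: Memory-efficient federated learning with low-rank gradient projection. arXiv:2604.24012, 2026.
\bibitem{golore} Y.~He, P.~Li, Y.~Hu, C.~Chen, K.~Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.
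\bibitem{lora} E.~Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
\bibitem{neolithic} X.~Huang, Y.~Chen, W.~Yin, K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
\bibitem{primer} Y.~Jin, H.~Zhang, W.~Wu, J.~Zeng, Z.~Zhang, K.~Yuan. A primer on matrix subspace optimization. arXiv:2611.39535, 2026.
\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
\bibitem{rac} G.~Malinovsky et al. Randomized asymmetric chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. Preprint, 2024.
\bibitem{musco} C.~Musco, C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.
\bibitem{peng} Y.~Peng, Z.~Tang, W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
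\bibitem{ef21} P.~Richt\'arik, I.~Sokolov, I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
\bibitem{bern} I.~Sokolov, A.~Sadiev, Y.~Demidovich, F.~S. Al-Qahtani, P.~Richt\'arik. Bernoulli-LoRA: A theoretical framework for randomized low-rank adaptation. arXiv:2508.03820, 2025.
\bibitem{powersgd} T.~Vogels, S.~P. Karimireddy, M.~Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. NeurIPS, 2019.
\bibitem{wang} R.~Wang, C.~Liu, J.~C.~S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
\bibitem{cola} W.~Xia, C.~Qin, E.~Hazan. Chain of LoRA: Efficient fine-tuning of language models via residual learning. Preprint, 2024.
\bibitem{xia} Y.~Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{galore} J.~Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
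\end{thebibliography}

\appendix

\section{Basic Facts}

\paragraph{Spherical caps.} If $U$ is uniform on the unit sphere of a $D$-dimensional space and $X\ne0$ is fixed, then \cite[Lemma~2.2]{ball}
\begin{equation}\label{eq:cap}
\Pr(|\ip UX|\ge1)\le2\exp\big(-D/(2\nm X^2)\big).
\end{equation}

\paragraph{Flat spectrum.} If $U$ is uniform on the unit sphere of $\R^{k\times n}$ with $k\le n$, then
\begin{equation}\label{eq:flat}
\E\nm U_{\rm op}^2\le5/k .
\end{equation}
Indeed, the operator norm of a Gaussian $Z\in\R^{k\times n}$ has mean at most $\sqrt k+\sqrt n$ \cite{ds}, and variance at most $1$ by the Gaussian Poincar\'e inequality. Since $Z/\nm Z$ is independent of $\nm Z$, we get $kn\,\E\nm U_{\rm op}^2=\E\nm Z_{\rm op}^2\le5n$.

\paragraph{Adaptive measurements.} Let $U$ be uniform on the unit sphere of a $D$-dimensional space. Choose $a_1,\dots,a_\ell$ in turn, where $\ell\le D$, each from the earlier values $\ip{a_j}U$ and independent randomness. If $P$ projects onto their span, then
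\begin{equation}\label{eq:adapt}
\E\nm{PU}^2\le\ell/D .
\end{equation}
By Gram--Schmidt and padding, we may take the $a_j$ orthonormal. Given $j$ measurements, the unobserved component of $U$ is uniform on a sphere in a space of dimension $D-j$. The next measurement multiplies its expected squared norm by $1-\frac1{D-j}$. The product of these factors over $j<\ell$ is $1-\ell/D$.

\section{Energy Captured by the Power Sketch}

\begin{lemma}\label{lem:capture}
For every $G$, the power sketch of width $r$ and depth $q\ge1$ satisfies $\E\nm{\Pi G}^2\ge\Psi_q(G)$.
\end{lemma}

Inequality \eqref{eq:diag} below is in the spirit of the bounds on expected projections in \cite{dr}. We prove it directly.

\begin{proof}
Assume $G\ne0$. Write $\nu_i=\nu_i(G)$, $S_k=\nm G_{(k)}^2$ and $\theta_k=S_k/S_m$.

\emph{Step 1: the first entry of $\Psi_q$.} Suppose step $j<q$ is a left step. The rows of $Q_jQ_j^\top G$ lie in the range of $Y_{j+1}$, so
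\[
\nm{Q_jQ_j^\top G}=\nm{Q_jQ_j^\top GQ_{j+1}Q_{j+1}^\top}\le\nm{GQ_{j+1}Q_{j+1}^\top}.
\]
Right steps are symmetric, so the captured norm never decreases with the depth. By rotational invariance, $\E Q_0Q_0^\top$ equals $\frac rmI$ on the left and $\frac rnI$ on the right. Hence $\E\nm{\Pi G}^2\ge\lambda^p\nm G^2$.

\emph{Step 2: one singular direction.} Fix the starting side, and let $\Sigma=\operatorname{diag}(\nu_i^{1/2})$. In the basis of left or right singular vectors, the range of $Y_q$ is the range of $\Sigma^qZ$ for a Gaussian $Z\in\R^{m\times r}$. If $H$ projects onto that range, then $\nm{\Pi G}^2=\sum_i\nu_iH_{ii}$. Put
\[
u=\lfloor r/2\rfloor,\qquad v=r-u,\qquad\tau^q=\frac1v\sum_{l>u}\nu_l^q .
\]
Fix $i$ with $\nu_i>0$. Let $z_l$ be the rows of $Z$, and let $\mathcal J=\{1,\dots,u\}\setminus\{i\}$. As a function of $(z_l)_{l\in\mathcal J}$, choose $O\in\R^{r\times v}$ with orthonormal columns orthogonal to those rows. The vectors $y_l=O^\top z_l$ vanish for $l\in\mathcal J$, and are independent standard Gaussians in $\R^v$ for $l\notin\mathcal J$.

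The vector $b=\Sigma^qZOy_i$ lies in the range of $H$ and has entries $b_l=\nu_l^{q/2}\ip{y_l}{y_i}$. Therefore
\[
\E b_i=v\nu_i^{q/2},\qquad\E\nm b^2\le v(v+2)\nu_i^q+v\sum_{l>u}\nu_l^q\le v^2(3\nu_i^q+\tau^q).
\]
Also $b_i=\ip{He_i}b\le H_{ii}^{1/2}\nm b$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:diag}
\E H_{ii}\ge\frac{\nu_i^q}{3\nu_i^q+\tau^q}.
\end{equation}
With $I=\{i:\nu_i<\tau\}$, which is empty if $\tau=0$, it follows that
\[
\E\nm{\Pi G}^2\ge\frac E4,\qquad\text{where}\quad E:=\sum_{i\notin I}\nu_i+\sum_{i\in I}\frac{\nu_i^{q+1}}{\tau^q}.
\]

\emph{Step 3: summing the directions.} Fix $r\le k\le m$. It remains to show $E\ge\frac r{8k}\theta_k^{1/q}S_k$. This is clear if $E\ge S_k/2$. It also holds if $u+1\notin I$, because $u+1\le k$ and then $E\ge S_{u+1}\ge\frac{u+1}kS_k\ge\frac r{2k}S_k$.

In the remaining case, $E<S_k/2$ and $I$ contains every $l>u$. H\"older's inequality gives
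\[
v\tau^q\le\sum_{i\in I}\nu_i^q\le\Big(\sum_{i\in I}\nu_i^{q+1}\Big)^{1-1/q}S_m^{1/q}\le(E\tau^q)^{1-1/q}S_m^{1/q},
\]
so $\tau^q\le E^{q-1}S_m/v^q$. The indices outside $I$ contribute at most $E<S_k/2$ to $S_k$. By H\"older's inequality again,
\[
(S_k/2)^{q+1}\le\Big(\sum_{i\in I,\ i\le k}\nu_i\Big)^{q+1}\le k^qE\tau^q\le(kE/v)^qS_m .
\]
Hence $E\ge\frac vk\cdot\frac{S_k}2\,(\theta_k/2)^{1/q}\ge\frac r{8k}\theta_k^{1/q}S_k$.
\end{proof}

\section{Proofs for the Core Algorithm}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Smoothness, \eqref{eq:proj} and $\gamma\le1/L$ give
\begin{equation}\label{eq:descent}
f(W^{t+1})\le f(W^t)-\frac\gamma2\nm{\Pi^t\nabla f(W^t)}^2 .
\end{equation}
By Lemma~\ref{lem:capture},
\begin{equation}\label{eq:onestep}
\E[f(W^{t+1})\mid W^t]\le f(W^t)-\frac\gamma2\Psi_q(\nabla f(W^t)).
\end{equation}
Take expectations, sum over $t<T$, and use $f(W^T)\ge f^*$.
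\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) By \eqref{eq:descent}, the values $f(W^t)$ never increase. So $\nm{\nabla f(W^t)}^2\le2L(f(W^t)-f^*)\le2L\Delta$. For $y=\nm{\nabla f(\widetilde W^T)}_{(k)}^2/(2L\Delta)$, this means $\theta_k(\nabla f(\widetilde W^T))\ge y$. Theorem~\ref{thm:gd} and Jensen's inequality give $(\E y)^{1+1/q}\le\E y^{1+1/q}\le32k/(rT)$.

(b) If $q\ge\log_2(m/k)$, then $\theta_k^{1/q}\ge\frac12$, and Theorem~\ref{thm:gd} applies directly. If $q\ge\log_2T$, use (a) together with $(rT/(32k))^{1/(q+1)}\le2$.

(c) At every iterate, $\Psi_q(\nabla f)\ge\rho\nm{\nabla f}^2$. This proves the first claim. Under the Polyak--\L ojasiewicz condition, \eqref{eq:onestep} contracts the expected gap by the factor $1-\rho\mu/L$ per link.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Choose unit vectors $u,v$ with $u^\top\E H_Bu\le r/m$ and $v^\top\E H_Av\le r/n$. Let $f(W)=\varphi(x)$, where $x=u^\top(W-W^0)v$. Take $\varphi'=-2\eps$ for $x\le\Delta/(4\eps)$. Beyond that point, let $\varphi'$ rise with slope $L$ to zero and stay there. The initial gap is $\Delta/2+2\eps^2/L\le\Delta$.

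A step increases $x$ by $\gamma|\varphi'(x)|\,u^\top H_Bu$ or by $\gamma|\varphi'(x)|\,v^\top H_Av$. Thus $x_t\ge0$ and $\E x_t\le2\eps tr/(Lm)$. For $t\le m\Lambda/(16r)$, Markov's inequality gives $x_t\le\Delta/(4\eps)$ with probability at least $\frac12$. On that event $\nm{\nabla f(W^t)}_{\rm op}=2\eps$.
\end{proof}

\section{Proofs for the Stochastic and Federated Extensions}\label{app:est}

Write $\cD_s=\E\nm{X^{s+1}-X^s}^2$.

\begin{lemma}\label{lem:est}
Let Assumption~\ref{as:smooth} hold. Suppose there are numbers $\cG_s\ge\E\nm{G^s-\nabla f(X^s)}^2$ and $a\in(0,1]$ such that
\begin{equation}\label{eq:rec}
\cG_0\le\delta^2,\qquad\cG_{s+1}\le(1-a)\cG_s+a(L^2\cD_s+\delta^2).
\end{equation}
Then $\frac1S\sum_{s<S}\E\nm{\nabla f(X^s)}_{(k)}^2\le2064\,L\Delta/S+518\,\delta^2$.
\end{lemma}

\begin{proof}
Put $\gamma=1/(2L)$ and $E_s=\E\nm{\Pi^sG^s}^2$, so that $L^2\cD_s=E_s/4$. Bars denote averages over $s<S$. Unrolling \eqref{eq:rec} gives
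\[
\cG_s\le\delta^2+\frac a4\sum_{j<s}(1-a)^{s-1-j}E_j,\qquad\text{hence}\qquad\bar\cG\le\delta^2+\bar E/4 .
\]
By \eqref{eq:proj} and Young's inequality,
\[
\ip{\nabla f(X^s)}{\Pi^sG^s}\ge\tfrac12\nm{\Pi^sG^s}^2-\tfrac12\nm{G^s-\nabla f(X^s)}^2 .
\]
Smoothness then yields $\E f(X^{s+1})\le\E f(X^s)-\frac\gamma4E_s+\frac\gamma2\cG_s$. Summing gives $\frac\gamma8\bar E\le\frac\Delta S+\frac\gamma2\delta^2$, that is, $\bar E\le16L\Delta/S+4\delta^2$.

Lemma~\ref{lem:capture}, at width $k$ and the chosen depth, gives $\E\nm{G^s}_{(k)}^2\le64E_s$. By the triangle inequality, the average in the statement is at most $128\bar E+2\bar\cG\le129\bar E+2\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Take $\delta^2=\eps^2/1100$. The bound of Lemma~\ref{lem:est} is then at most $\eps^2$. It remains to check \eqref{eq:rec} and the cost of a round for each estimator. Below, $\nabla f_{\mathcal B}$ is an average over a fresh batch of $\tau$ independent samples.

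\emph{SGD.} Let $G^s=\nabla f_{\mathcal B}(X^s)$ with $\tau=\max\{1,\lceil\sigma^2/\delta^2\rceil\}$. Then \eqref{eq:rec} holds with $a=1$.

\emph{MVR.} Initialize as for SGD. With $\tau=\max\{2,\lceil2\sigma/\delta\rceil\}$ and $a=2/\tau$, set
\[
G^{s+1}=\nabla f_{\mathcal B}(X^{s+1})+(1-a)\big(G^s-\nabla f_{\mathcal B}(X^s)\big).
\]
The new error is $1-a$ times the old one, plus a conditionally centered term. That term is $a$ times the batch noise at $X^{s+1}$ plus $1-a$ times the centered gradient difference. Hence
\[
\cG_{s+1}\le(1-a)^2\cG_s+(2a^2\sigma^2+2L^2\cD_s)/\tau,
\]
which implies \eqref{eq:rec}. A round takes $2\tau$ sample gradients.

\emph{PAGE.} Let $G^0=\nabla f(X^0)$, $\tau=\lceil\sqrt N\rceil$ and $a=1/\tau$. With probability $a$, recompute the exact gradient. Otherwise add $\nabla f_{\mathcal B}(X^{s+1})-\nabla f_{\mathcal B}(X^s)$ to $G^s$. Then $\cG_{s+1}\le(1-a)(\cG_s+L^2\cD_s/\tau)$, at expected cost at most $3\tau$.

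\emph{MARINA.} Let $G^0=\nabla f(X^0)$, $\tau=\lceil(1+\omega)/\sqrt M\rceil$ and $a=\min\{1,\tau/(1+\omega)\}$. With probability $a$, all clients send exact gradients. Otherwise each client sends $\tau$ independent compressions of $\nabla f_l(X^{s+1})-\nabla f_l(X^s)$, and the server adds the average of all messages to $G^s$. Then
\[
\cG_{s+1}\le(1-a)\Big(\cG_s+\frac{\omega L^2}{\tau M}\cD_s\Big),\qquad(1-a)\frac\omega{\tau M}\le a .
\]
A client sends at most $2\tau$ messages per round in expectation.

\emph{EF21.} Let $G_l^0=\nabla f_l(X^0)$ and $G^s=\frac1M\sum_lG_l^s$. In each round, client $l$ repeats the update $G_l\leftarrow G_l+\mathcal C(\nabla f_l(X^{s+1})-G_l)$ a total of $\tau=\lceil2/\beta\rceil$ times, sending each increment. Take $\cG_s=\frac1M\sum_l\E\nm{G_l^s-\nabla f_l(X^s)}^2$. Since $(1-\beta)^\tau\le\frac14$, we have $\cG_{s+1}\le\frac14(2\cG_s+2L^2\cD_s)$. This gives \eqref{eq:rec} with $a=\frac12$.
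\end{proof}

\section{Proof of the Lower Bounds}\label{app:lb}

We start from a function with a double well along each of $K$ hidden directions. We then remove its unwanted stationary points by a tilt that acts only where its gradient is small. The tilt is the only term that can reveal a new direction.

\subsection{The Hard Function}

Consider the continuous function equal to $t$ for $t\le2$, to $4-t$ on $[2,82]$, and to $t-160$ for $t\ge82$. Let $w$ be its convolution with a smooth even probability density supported in $[-1,1]$. Let $\psi(t)=\int_0^t(s-w(s))\,ds$. The following properties are immediate.
\begin{itemize}
\item[(W1)] $|w'|\le1$, $w''$ is bounded, and $0\le\psi'\le160$.
\item[(W2)] $\psi=0$ on $(-\infty,1]$, and $\psi'=160$ on $[83,\infty)$. In particular, $w(83)=-77$.
\item[(W3)] If $t<83$, then $w(t)\le2$. If also $|w(t)|\le40$, then $|t|\le44$.
\end{itemize}
Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi=1$ on $[0,1]$, $\phi=0$ on $[2,\infty)$ and $|\phi'|\le2$.

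Let $U_1,\dots,U_K\in\R^{k\times n}$ be orthonormal. Put $x_l=\ip{U_l}W$ and $R=960\sqrt K$. For $0\le i\le K$, define
\[
h_i(W)=\sum_{l\le i}\psi(x_l),\qquad V_i(W)=W-\nabla h_i(W),\qquad P_i=160\sum_{l\le i}U_l .
\]
Let $j=j_i(W)$ be the smallest $l\le i$ with $x_l<83$. Define the tilt and the hard function by
\[
b_i(W)=3\,x_j\,\phi\big(\nm{V_i(W)}/20\big),\qquad
F_i(W)=\tfrac12\nm W^2-\phi\big(\nm W/R\big)\,h_i(W)-b_i(W),
\]
with $b_i(W)=0$ if no such $j$ exists.

We use three observations repeatedly. First, $\ip{V_i}{U_l}=w(x_l)$ for $l\le i$. Second, $V_i$ is $1$-Lipschitz, because its Jacobian is symmetric with eigenvalues $1$ and $w'(x_l)$. Third, (W1) and (W2) give
\begin{equation}\label{eq:h}
0\le h_i\le\tfrac R6\nm W,\qquad\nm{\nabla h_i}\le\tfrac R6,\qquad\nm{\nabla^2h_i}_{\rm op}\le2 .
\end{equation}
In particular, $\nm W\ge R$ implies $\nm{V_i}>40$, so the tilt vanishes near such $W$.

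\begin{lemma}[Regularity]\label{lem:reg}
Each $F_i$ is $C^\infty$ and $L_0$-smooth for an absolute constant $L_0\ge1$. Moreover, $F_K(0)-\inf F_K\le13000K$.
\end{lemma}

\begin{proof}
The index $j$, and whether it exists, can change only where some $x_l=83$. Near such a point, $\nm{V_i}>40$ by (W2), so $b_i=0$. Hence $b_i$ is smooth.

Where $j$ exists and $\nm{V_i}\le40$, (W3) gives $|x_j|\le44$. On the same set, the function
\begin{equation}\label{eq:V}
\nm{V_i}^2=\nm W^2+\sum_{l\le i}\big(w(x_l)^2-x_l^2\big)
\end{equation}
has gradient of norm at most $80$. Its Hessian has eigenvalues $2$ and $2w'(x_l)^2+2w(x_l)w''(x_l)$, which are bounded because $|w(x_l)|\le40$. The function $\zeta(t):=\phi(\sqrt t)$ is smooth with bounded derivatives. Therefore $\nabla^2b_i$ is bounded by an absolute constant.

The cutoff $\phi(\nm W/R)$ is supported in $\nm W\le2R$. Its gradient has norm at most $2/R$, and its Hessian has norm $O(R^{-2})$. By \eqref{eq:h}, the Hessian of its product with $h_i$ is also bounded by an absolute constant.

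Finally, $F_K(0)=0$ and $F_K\ge\frac12\nm W^2-\frac R6\nm W-132\ge-12800K-132$.
\end{proof}

\begin{lemma}[Large gradient]\label{lem:grad}
If $\nm W\ge R$ or $x_K<83$, then $\nm{\nabla F_K(W)}\ge1$.
\end{lemma}

\begin{proof}
If $\nm W\ge R$, the tilt vanishes locally, and \eqref{eq:h} gives
\[
\nm{\nabla F_K}\ge R-\frac R6-\frac2R\cdot\frac{R^2}3=\frac R6 .
\]
Otherwise $\nabla F_K=V_K-\nabla b_K$, and $j$ exists. If $\nm{V_K}\ge20$, the claim follows from $\nm{\nabla b_K}\le3(1+44\cdot\frac2{20})=16.2$. If $\nm{V_K}<20$, then $b_K=3x_j$ locally, and $\ip{\nabla F_K}{U_j}=w(x_j)-3\le-1$ by (W3).
\end{proof}

We next define the stochastic gradient. Differentiating with the help of \eqref{eq:V} gives $\nabla F_i=\alpha_0W+\sum_{l\le i}\alpha_lU_l$, where
\begin{align*}
\alpha_0&=1-2R^{-2}h_i\,\zeta'(\nm W^2/R^2)-\eta,\qquad\qquad\eta:=\tfrac3{200}\,x_j\,\zeta'(\nm{V_i}^2/400),\\
\alpha_l&=-\phi(\nm W/R)\,\psi'(x_l)-3\phi(\nm{V_i}/20)\,\mathbf 1_{l=j}-\eta\big(w(x_l)w'(x_l)-x_l\big).
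\end{align*}
Terms containing $j$ or $\eta$ are omitted when $j$ does not exist. These coefficients and the value $F_i(W)$ depend only on $\nm W$ and $x_1,\dots,x_i$. If $\eta\ne0$, then $|w(x_l)|\le40$, and so $|x_l|\le200$, for all $l\le i$. Thus $|\alpha_l|\le C_1$ for $l\ge1$, with an absolute constant $C_1\ge1$.

Let $l^*$ be the largest $l\ge1$ with $\alpha_l\ne0$. For $\pi\in(0,1]$ and $\xi\sim\mathrm{Be}(\pi)$, set
\[
g_i(W,\xi)=\nabla F_i(W)+(\xi/\pi-1)\,\alpha_{l^*}U_{l^*},
\]
with no correction if $l^*$ does not exist. This estimator is unbiased, with variance at most $C_1^2(1/\pi-1)$. When $\xi=0$ and $i\ge1$, it is a combination of $W,U_1,\dots,U_{i-1}$ whose coefficients depend only on $\nm W$ and $x_1,\dots,x_i$.

\begin{lemma}[Hiding]\label{lem:hide}
Let $i<K$. Suppose either that $\nm W>2R$, or that $\nm{W-P_i}>40$ and $|x_l|<1$ for all $l>i$. Then $F_K=F_i$ in a neighborhood of $W$, and $g_K(W,\xi)=g_i(W,\xi)$.
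\end{lemma}

\begin{proof}
In the first case, both functions equal $\frac12\nm W^2$ locally, and both stochastic gradients equal $W$.

The second case is an open condition. By (W2), it implies $h_K=h_i$ and $V_K=V_i$. If $j_i$ exists, then $j_K=j_i$ and the tilts agree. If it does not, then $x_l\ge83$ for all $l\le i$, so $V_i=W-P_i$. This matrix has norm above $40$, and both tilts vanish. In either situation, the displayed formulas give the same $\alpha_0,\dots,\alpha_i$ for both functions, and $\alpha_l=0$ for $l>i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{Step 1: scaling.} Put $D=kn$, and let $[W]_k$ denote the first $k$ rows of $W$. Define
\[
K=\Big\lfloor\frac\Lambda{52000L_0}\Big\rfloor,\qquad
f(W)=\frac{4L_0\eps^2}L\,F_K\Big(\frac L{2L_0\eps}[W-W^0]_k\Big),\qquad
\frac1\pi=1+\frac{\sigma^2}{4C_1^2\eps^2}.
\]
For large $C$, we have $2\le K\le D/2$. By Lemma~\ref{lem:reg}, $f$ satisfies Assumption~\ref{as:smooth}. Its gradient is $2\eps\nabla F_K$ padded with zero rows, so it has rank at most $k$. The padded estimator $2\eps g_K$ has variance at most $\sigma^2$.

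Deleting rows does not increase rank. We may therefore regard the method as acting on $F_K$ in $\R^{k\times n}$, starting from $0$. Draw $(U_1,\dots,U_K)$ uniformly among orthonormal frames. We will show that $\nm{\nabla F_K(\hat W)}\ge1$ with probability at least $\frac23$. Averaging then provides a fixed frame with the same property.

\paragraph{Step 2: a simulated oracle.} The simulator keeps a counter $i$, initially $0$. On a query at $X$, it first increases $i$ by one if $i<K$ and $\nm{X-P_i}\le40$. It then answers using $F_i$ and $g_i$. Consecutive points $P_i$ are at distance $160$. So when the simulator answers, either $i=K$ or $\nm{X-P_i}>40$. If simulated replies would lead the method to break its rules or exceed its budget, we stop it and output $0$. This does not affect any true run.

Call the simulated run \emph{good} if the following holds for every $l\le K$: each point $X$ with $\nm X\le2R$ that is answered or returned while the counter is below $l$ satisfies $|\ip{U_l}X|<1$.

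Fix $l$. All such points belong to the run in which the counter is capped at $l-1$. That run depends only on $U_1,\dots,U_{l-1}$, the method's randomness and the coins $\xi$. Given these, $U_l$ is uniform on the unit sphere of a space of dimension at least $D/2$. By \eqref{eq:cap} and a union bound, the run fails to be good with probability at most
\[
2K(J+1)\exp\big(-D/(16R^2)\big).
\]
Since $R^2=O(\Lambda)$ and $D\ge C\Lambda\log(\Lambda J)$, this is at most $\frac16$ for large $C$.

On a good run, Lemma~\ref{lem:hide} shows by induction that every simulated reply is the true reply. If the counter also ends below $K$, then $\nm{\hat W}>2R$ or $|\ip{U_K}{\hat W}|<1$, and Lemma~\ref{lem:grad} applies. It remains to prove that the counter reaches $K$ with probability at most $\frac16$.

\paragraph{Step 3: stages.} Let $X_i$ be the query that raises the counter from $i$ to $i+1$, if there is one. Then
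\begin{equation}\label{eq:ball}
\nm{X_i-P_i}\le40 .
\end{equation}
For $1\le i\le K-1$, stage $i$ consists of the queries answered with counter $i$. It begins with $X_{i-1}$, and it is \emph{completed} when $X_i$ is posed. For each type of method, we define a \emph{short} stage and show that stage $i$ is short with probability at most $\frac1{12}$.

\emph{Type (i).} Stage $i$ is short if it is completed with fewer than $k/(160r)$ links merged between $X_{i-1}$ and $X_i$. In that case $Y=(X_i-X_{i-1})/160$ has rank at most $k/160+2r\le k/80$. By \eqref{eq:ball}, $\nm{Y-U_i}\le\frac12$. The Eckart--Young theorem gives
\[
\tfrac14\ge\nm{Y-U_i}^2\ge1-\tfrac k{80}\nm{U_i}_{\rm op}^2 .
\]
So $\nm{U_i}_{\rm op}^2\ge60/k$. By \eqref{eq:flat} and Markov's inequality, this has probability at most $\frac1{12}$.

\emph{Type (ii).} Give a query with $s$ functionals the weight $1+\pi s$. Stage $i$ is short if it is completed and its queries have total weight at most $D/3000$.

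Condition on $U_1,\dots,U_{i-1}$ and on the run up to the choice of $X_{i-1}$. Then $U_i$ is uniform on the unit sphere of $\mathcal E=\{U_1,\dots,U_{i-1}\}^\perp$, and $\dim\mathcal E\ge D/2$. During the stage, the reply at $X$ can be computed from $\ip X{U_i}$ and, only when $\xi=1$, the values of the $s$ functionals on $U_i$. So each query makes $1+\xi s$ adaptive linear measurements of $U_i$.

List these measurement matrices in order, append $X_i$ if the stage is completed, and project them all onto $\mathcal E$. By \eqref{eq:ball}, the projection of $X_i/160$ lies within $\frac14$ of $U_i$. The span of a completed list therefore captures at least $\frac{15}{16}$ of $\nm{U_i}^2$. Apply \eqref{eq:adapt} and Markov's inequality to the first $\lfloor D/60\rfloor$ entries, padding the list if needed. The stage is completed with a list of length at most $D/60$ with probability at most $\frac{16}{15}\cdot\frac1{30}<\frac1{24}$.

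Let $Z$ be the sum of $1+\xi s$ over those queries of the stage whose cumulative weight, including their own, is at most $D/3000$. Each $s$ is chosen before its coin is drawn, so $\E Z\le D/3000$. The list of a short stage has length $Z+1\le2Z$. Moreover, $\Pr(2Z>D/60)\le\frac{120}{3000}<\frac1{24}$. Adding the two probabilities gives the bound $\frac1{12}$.

\paragraph{Step 4: counting.} The expected number of short stages is at most $(K-1)/12$. By Markov's inequality, at least half of the $K-1$ stages are short with probability at most $\frac16$.

Suppose that the counter reaches $K$ and fewer than half of the stages are short. A method of type (i) has then merged at least $(K-1)k/(320r)$ links. A method of type (ii) has spent weight at least $(K-1)D/6000$. But $K-1\ge K/2=\Omega(\Lambda)$, and
\[
1+\pi s\le4C_1^2\Big(1+\frac s{1+\sigma^2/\eps^2}\Big).
\]
For a small enough absolute constant $c$, either amount exceeds the method's budget. Hence the counter reaches $K$ with probability at most $\frac16$. Together with Step 2, this proves the theorem. \qed

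\end{document}
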